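# A Short Proof of the Fleuret–Geman Theorem on Coarse-to-Fine Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cost of deciding whether a hierarchy of independent binary tests contains a "chain of ones" from the root to a leaf. Fleuret and Geman stated that depth-first, coarse-to-fine search has the least mean cost among all adaptive strategies. Their hypotheses are that the hierarchy is regular, that the probability of a zero depends only on depth and does not decrease with it, and that cost is an increasing convex function of this probability, vanishing at the origin. We give an elementary proof of about one page, with no induction on the hierarchy and no rearrangement of strategies. It yields the minimum explicitly, and it uses the monotonicity and convexity hypotheses only to ensure that the ratio of cost to probability of a zero does not decrease with depth. We also prove their likelihood bound for decomposable tests in a few lines.

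## 1 Introduction

We revisit the theorem behind the face detector of (Fleuret & Geman 2001). The poses of a face are recursively divided into cells, each cell has a binary test, and a face is declared when the tests are positive along a complete chain of nested cells. A strategy may perform the tests in any order and adapt to the answers. Its performance is its mean cost on background images. The theorem says that depth-first, coarse-to-fine search is optimal for a regular hierarchy of independent tests under a convex cost model (§4).

The difficulty is the freedom given to the competitors, which may try a fine test before its ancestors, abandon a region and return to it later. Fleuret and Geman treat a single chain by exchanging adjacent tests. For the full statement, their Theorem 2, they announce a proof obtained with F. Jung, which they call "rather complex" and omit. In (Blanchard & Geman 2005) the result is attributed to (Jung 2001). We know of no other proof. We have not seen Jung's text, so our comparison with it rests on this description.

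Several neighboring problems have been solved. Coarse-to-fine optimality is established in (Blanchard & Geman 2005) for a different task, filtering all the patterns, in which testing does not end at the first chain. Depth-first search is optimal for balanced AND-OR formulas with independent, identically distributed inputs of equal cost (Tarsi 1983), but not for general AND-OR formulas (Greiner, Hayward, Jankowska & Molloy 2006). The formula considered here is unbalanced. Ratios of cost to probability of success govern search under precedence constraints (Simon & Kadane 1975), (Geiger & Barnett 1991), whereas here no order is imposed.

Our argument is one of bookkeeping. If a performed test has an ancestor with value zero, we charge it to the coarsest such ancestor, whether or not the strategy ever examines that ancestor. Otherwise we charge it to its own cell. A strategy which postpones a coarse test thus still pays at that cell, through the work wasted beneath it. One inequality, for one cell, shows that the mean charge to each level is at least what coarse-to-fine search spends on that level.

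Some of the ingredients are borrowed. Converting mean cost into a count of observed zeros, through the ratio of cost to power, is a device of (Blanchard & Geman 2005). Fixing the variables outside a subtree is standard in lower bounds for decision trees. The general plan, a lower bound on charges which one policy meets exactly, recalls the treatment of the Gittins index in (Weber 1992). Our contribution is the charging rule and the Lemma in Appendix B.

## 2 Organization of the Paper

The hierarchy is defined in §3 and the cost model in §4. We keep the theorem numbers of Fleuret and Geman: their likelihood bound is Theorem 1, stated in §5, and the main result is Theorem 2, stated in §6. Some limitations are discussed in §7. The proofs are in Appendices A and B, and neither depends on the other or on any cited result.

## 3 Pose Decomposition

The cells form a finite rooted tree with levels $m=0,\dots,M$. The tree is *regular*: every cell at level $m<M$ has the same number $d_m\ge 1$ of children. This covers the binary decomposition for which the theorem was stated and the mixed quaternary and binary one used for faces. Cells at level $M$ are called *fine*. We write $u<v$ if $u$ is a strict descendant of $v$. The *subtree* of $v$ consists of the cells $u\le v$.

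Each cell $v$ carries a test $f_v\in\{0,1\}$, which has a value whether or not it is performed. A *chain of ones from* $v$ is a descending path from $v$ to a fine cell, ends included, on which every test equals one. Let $F_v=1$ if there is such a chain and $F_v=0$ otherwise. The detector is $F=F_{\mathrm{root}}$.

## 4 Cost Model

A *strategy* $T$ is a finite binary decision tree whose internal nodes are labeled by tests and whose leaves are labeled 0 or 1. Let $\mathcal T$ be the set of strategies which output $F$ for all values of the tests. Performing $f_v$ costs $c_v\ge0$, and $C(T)$ is the total cost of the tests performed. Probability and expectation on background images are denoted by $P_0$ and $E_0$. The *power* of $f_v$ is $\beta_v=P_0(f_v=0)$.

The hypotheses $\mathcal H$ of Fleuret and Geman are as follows.

- (H1) The tests are independent under $P_0$.
- (H2) All tests at level $m$ have the same power $\beta_m\in(0,1)$ and the same cost $c_m$.
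- (H3) $\beta_0\le\dots\le\beta_M$ and $c_m=\Phi(\beta_m)$, where $\Phi:[0,1]\to[0,1]$ is convex and strictly increasing, with $\Phi(0)=0$.

For $0<\beta\le\beta'$, convexity and $\Phi(0)=0$ give $\Phi(\beta)\le(\beta/\beta')\,\Phi(\beta')$. Hence (H3) implies

$$\frac{c_0}{\beta_0}\le\frac{c_1}{\beta_1}\le\dots\le\frac{c_M}{\beta_M}. \tag{1}$$

This is the only consequence of (H3) we need.

## 5 A Likelihood Bound

The first theorem concerns the features from which the tests are built. Let $X_1,\dots,X_N$ be binary random variables under a probability $P_\Lambda$, in the application the law of faces with pose in a cell $\Lambda$. For nonempty $A\subset\{1,\dots,N\}$, put $X_A=\prod_{i\in A}X_i$.

**Definition:** *Let $\rho>0$. Every singleton is $\rho$-decomposable. A larger set is $\rho$-decomposable if it is the disjoint union of $\rho$-decomposable sets $B$ and $C$, with sizes differing by at most one, such that the correlation coefficient of $X_B$ and $X_C$ is defined and at least $\rho$.*

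**Theorem 1:** *If $A$ is $\rho$-decomposable and $|A|=k$, then*

$$P_\Lambda(X_A=1)\ \ge\ \min_{1\le i\le N}P_\Lambda(X_i=1)\cdot\rho^{\log_2k}.$$

The original proof assumes that every decomposable product has probability at most $1/2$. The proof in Appendix A uses neither this assumption nor the restriction on the sizes of $B$ and $C$.

## 6 Sequential Testing

The *depth-first, coarse-to-fine strategy* $T^*$ begins by visiting the root. A visit to $v$ starts by performing $f_v$.

- If $f_v=0$, the visit ends.
- If $f_v=1$ and $v$ is fine, the whole search stops with output 1.
- If $f_v=1$ and $v$ is not fine, the children of $v$ are visited in turn, in any fixed order.

If the visit to the root ends without the search having stopped, the output is 0. Clearly $T^*\in\mathcal T$.

Put $s_v=P_0(F_v=1)$. Under (H1) and (H2), this is a positive number $s_m$ depending only on the level $m$ of $v$:

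$$s_M=1-\beta_M,\qquad s_m=(1-\beta_m)\left(1-(1-s_{m+1})^{d_m}\right).$$

**Theorem 2:** *For a regular hierarchy satisfying (H1), (H2) and (1), and in particular under $\mathcal H$,*

$$\min_{T\in\mathcal T}E_0C(T)\ =\ E_0C(T^*)\ =\ s_0\sum_{m=0}^M\frac{c_m}{s_m}.$$

**Notes:** i) Randomized strategies which always output $F$ do no better, since they are mixtures of members of $\mathcal T$.

ii) Condition (1) cannot simply be dropped. For $M=1$ and $d_0=2$, the mean cost of $T^*$ is $c_0+(1-\beta_0)(1+\beta_1)c_1$. Looking first for a positive child, and only then at the root, costs $(1+\beta_1)c_1+(1-\beta_1^2)c_0$. This is smaller when $\beta_1^2c_0>\beta_0(1+\beta_1)c_1$.

## 7 Discussion

The proof separates the roles of the hypotheses. Condition (1) says that a zero is no cheaper to find beneath a cell than at the cell itself, and it is used once. Regularity and (H2) serve only to make $c_v$ and $s_v$ constant on each level.

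Consequently, inequality (4) in Appendix B holds for independent tests on any finite rooted tree, with individual costs and individual powers in $(0,1)$, provided $c_v/\beta_v$ does not decrease from parent to child. We do not claim that depth-first search is optimal in that generality. Nor does the argument apply to dependent tests, which is what one should expect when the tests are computed from overlapping parts of an image.

## Appendix A: Proof of Theorem 1

Let $\xi=\min_iP_\Lambda(X_i=1)$. We use induction on $k$, the case $k=1$ being immediate. Let $A=B\cup C$ as in the Definition, with $|B|=i$ and $|C|=j$. Since $\rho$ is at most a correlation, $\rho\le1$.

Let $x,p,q$ be the probabilities that $X_A,X_B,X_C$, respectively, equal one. The covariance $x-pq$ is positive. Since $x\le\min(p,q)$, it is at most $x(1-p)$ and also at most $x(1-q)$. Hence

$$\rho^2\,p(1-p)\,q(1-q)\ \le\ (x-pq)^2\ \le\ x^2(1-p)(1-q),$$

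so that $x\ge\rho\sqrt{pq}$. By the induction hypothesis and $2\sqrt{ij}\le i+j=k$,

$$x\ \ge\ \xi\,\rho^{1+(\log_2i+\log_2j)/2}\ =\ \xi\,\rho^{\log_2(2\sqrt{ij})}\ \ge\ \xi\,\rho^{\log_2k}.\qquad\blacksquare$$

The first display compares the correlation of two binary variables with their cosine coefficient $x/\sqrt{pq}$. We claim no novelty for this comparison; see (Warrens 2008) for inequalities of this kind.

## Appendix B: Proof of Theorem 2

### B.1 Mean Cost of $T^*$

Whether $T^*$ visits $v$ is determined by tests outside the subtree of $v$, and is therefore independent of $F_v$. The search stops with output 1 during a visit to $v$ exactly when $v$ is visited and $F_v=1$. As $v$ ranges over level $m$, these events partition $\{F=1\}$. Thus

$$s_0=s_m\sum_{v\text{ at level }m}P_0(v\text{ is visited}).$$

So $T^*$ performs on average $s_0/s_m$ tests at level $m$, and $E_0C(T^*)=s_0\sum_mc_m/s_m$.

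### B.2 Charges

Fix $T\in\mathcal T$ and define three events for each cell $v$.

- $R_v$: the strategy $T$ performs $f_v$.
- $K_v$: the strategy $T$ performs every test on some chain of ones from $v$.
- $U_v$: every strict ancestor of $v$ has test value one, whether or not its test is performed.

The event $R_v$ does not depend on the value of $f_v$, because the decision to perform a test precedes its answer. Put

$$Y_v=c_v\mathbf 1_{R_v}+(1-f_v)\sum_{u<v}c_u\mathbf 1_{R_u}.$$

Then

$$C(T)\ \ge\ \sum_uc_u\mathbf 1_{R_u}\ =\ \sum_v\mathbf 1_{U_v}Y_v. \tag{2}$$

The inequality allows for repeated tests. For the equality, note that each performed test $f_u$ is counted exactly once on the right. It is counted at the coarsest strict ancestor of $u$ with value zero if there is one, and at $u$ otherwise.

**Lemma:** *Fix a cell $v$ and any values of the tests outside its subtree. Let $P$ and $E$ denote $P_0$ and $E_0$ conditioned on these values. Then*

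$$E\,Y_v\ \ge\ \frac{c_v}{s_v}\,P(K_v).$$

**Proof:** By (H1), the tests in the subtree keep their joint law. Let $P'$ and $E'$ denote further conditioning on $f_v=0$. Let $Z$ be the number of cells $u\le v$ whose test is performed and equals zero.

Since $R_u$ does not depend on $f_u$, we have $P(R_v)=P'(R_v)$, and $P'(R_u,\,f_u=0)=\beta_uP'(R_u)$ for $u<v$. By (1), $\beta_vc_u\ge c_v\beta_u$ for $u<v$. Therefore

$$\begin{aligned}
E\,Y_v&=c_vP'(R_v)+\sum_{u<v}\beta_vc_u\,P'(R_u)\\
&\ge c_v\Big(P'(R_v)+\sum_{u<v}\beta_uP'(R_u)\Big)\ =\ c_v\,E'Z\ \ge\ c_v\,P'(Z>0).
\end{aligned}$$

It remains to show that

$$P(K_v)\le s_v\,P'(Z>0). \tag{3}$$

Consider the run of $T$ in which all tests in the subtree equal one, and let $S$ be the set of cells $u\le v$ that it tests. Any other run agrees with this one until it sees a zero in the subtree. Hence $Z=0$ if and only if $f_u=1$ for all $u\in S$, and in that case the cells tested in the subtree are exactly those of $S$.

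If $v\in S$, then $P'(Z>0)=1$, and (3) holds because $K_v\subset\{F_v=1\}$.

If $v\notin S$, then $P'(Z>0)=P(Z>0)$. Moreover $K_v$ cannot occur when $Z=0$, because $f_v$ is then not performed. Conditioning on $Z=0$ merely sets the tests in $S$ to one, which cannot destroy a chain of ones, so $P(F_v=1\mid Z=0)\ge s_v$. Thus

$$P(K_v)\ \le\ P(F_v=1)-P(F_v=1,\,Z=0)\ \le\ s_v-s_vP(Z=0)\ =\ s_vP'(Z>0).\qquad\blacksquare$$

### B.3 Summing over Cells

The event $U_v$ is determined by tests outside the subtree of $v$. We may therefore average the Lemma over those outside values for which $U_v$ occurs. Together with (2), this gives

$$E_0C(T)\ \ge\ \sum_v\frac{c_v}{s_v}\,P_0(U_v\cap K_v). \tag{4}$$

When $F=1$, the strategy $T$ must perform every test on some chain of ones from the root. Otherwise, setting the unperformed tests to zero would change $F$ without changing the output. The event $U_v\cap K_v$ occurs for every cell $v$ of that chain, and the chain meets every level. So on each level the probabilities in (4) add up to at least $P_0(F=1)=s_0$, and

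$$E_0C(T)\ \ge\ s_0\sum_{m=0}^M\frac{c_m}{s_m}\ =\ E_0C(T^*).\qquad\blacksquare$$
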